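# The exact tail exponent of the generalization gap for the diffusion model of SGD on regularized convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the SDE $dw_t=-\nabla\hat R_S(w_t)\,dt+\sqrt\eta\,\Sigma_S(w_t)\,dB_t$ with the gradient-covariance noise of batch size $b$. The loss is a convex, Lipschitz, smooth function plus an $\ell_2$ regularizer, and is $\mu$-strongly convex and $\ell$-smooth. For small $\eta$, Morlando bounded the expected generalization gap by $O(n^{-1/2})$, uniformly in time and dimension. We determine how far this extends to a single run. Let $p_*=1+2b/\big(\eta(\sqrt\ell-\sqrt\mu)^2\big)$ and assume $p_*>2$. In the worst case over problems and horizons, the gap exceeds $n^{-\beta}$, $0<\beta<\frac12$, with probability $n^{-(1/2-\beta)p_*+o(1)}$. The lower bound holds in dimension $O(n\log n)$. Hence the worst-case sample complexity is polynomial in the inverse failure probability, however small the fixed learning rate is. On the same class, SGD with $\eta\le1/\ell$ has sub-Gaussian tails.

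*Keywords:* Algorithmic stability; stochastic modified equations; tail bounds; lower bounds.
*AMS Subject Classification 2010:* 60H10, 68Q32, 90C15.

## 1 Introduction

A bound on the expected generalization gap averages over many runs of an algorithm, whereas its user sees one run. We study this difference for the stochastic modified equation of Li, Tai and E [13], the standard diffusion model of stochastic gradient descent (SGD). Morlando [14] analysed its stability while tracking the dependence of the noise on the state and on the sample. When the contraction rate is positive, the expected gap is $O(1/n)+O(\sqrt{\eta/n})$ for every horizon and dimension, so $O(\varepsilon^{-2})$ samples give accuracy $\varepsilon$ [14, Corollaries 4 and 5]. That paper also observes that in dimension one, where the noise is parallel to the difference of two trajectories, the first moment contracts as if there were no noise [14, Remark 2(4)]. We show that such parallel noise determines the tail of the gap.

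For deterministic uniformly stable algorithms with bounded losses, failure probability $\delta$ costs only a factor $\log(1/\delta)$. Feldman and Vondrák [7] and Bousquet, Klochkov and Zhivotovskiy [3] proved nearly optimal bounds of this type. Nguyen-Cung and Nguyen [15] removed the remaining factor $\log n$, and Dewasurendra [5] gave a matching lower bound. Yuan and Li [19] treat stability in the $L^q$ sense. These results do not say which moments of the diffusion are stable, or whether an unstable moment causes overfitting.

It is also known, since Kesten [12], that multiplicative noise produces power laws. Hodgkinson and Mahoney [10] and Gürbüzbalaban, Şimşekli and Zhu [8] applied this to the iterates of SGD. Closest to our exponent, Jiao and Keller-Ressel [11] bound the tail index of a diffusion model of ridge regression from above by a quantity of the form $1+\mathrm{const}\cdot b/\eta$. Those power laws describe large weights and require unbounded gradient noise. In the setting of [14] the noise is bounded and the weights have moments of all orders. In our examples, the runs that overfit stay in a ball of constant radius.

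We fix the learning rate, the batch size and the constants of the loss, and assume $p_*>2$. We prove the following.

1. For $2\le p<p_*$, the $L^p$ norm of the gap is $O(n^{-1/2}\log n)$, uniformly in time and dimension (Theorem 1(i)).
2. For $q>p_*$ and $Cn^{-1/2}\le\varepsilon\le c$, there is a problem of dimension $O(n\log n)$ on which, at a fixed time, the gap is at least $\varepsilon$ with probability at least $c(\varepsilon\sqrt n)^{-q}$ (Theorem 1(ii)). Thus the exponent $p_*$ is exact.
3. Bounding any fixed number of derivatives of the loss still leaves a constant gap with polynomial probability, although the exponent we obtain is larger (Theorem 2).

To our knowledge, no polynomial lower bound on the tail of the gap was known for this model with Lipschitz losses.

The upper bound combines the coupling of [14], co-coercivity as used by Hardt, Recht and Singer [9], and the dyadic decomposition of [3, 19]. The lower bound stores the sample in the iterate, an idea from stochastic convex optimization [1, 4, 6, 17]. It also uses a random projection of a manifold [2], and the fact that a kink in the drift turns noise into a bias of the same order [20]. The new part is to turn the gradient noise into a short vector whose direction encodes the sample, and to let multiplicative noise stretch that vector at exactly the cost allowed by the upper bound.

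## 2 Setting and assumptions

Let $S=(z_1,\dots,z_n)\sim\mathscr D^n$, $n\ge2$, and let $l(w,z)=l_0(w,z)+\frac\mu2\|w\|^2$ be a measurable loss on $\mathbb R^d$. The empirical and population risks are $\hat R_S$ and $R$. With $g_j=\nabla_wl_0(\cdot,z_j)$ and $\bar g=\frac1n\sum_jg_j$, the model is

$$dw_t=-\nabla\hat R_S(w_t)\,dt+\sqrt\eta\,\Sigma_S(w_t)\,dB_t,\qquad\Sigma_S=(bn)^{-1/2}\big[g_1-\bar g,\dots,g_n-\bar g\big].\tag{1}$$

Here $B$ is an $n$-dimensional Brownian motion independent of $S$, and $w_0$ is deterministic. The generalization gap is $G_T=R(w_T)-\hat R_S(w_T)$. Probabilities refer to the pair $(S,B)$, and $\mathscr F_t$ is generated by $S$ and by $B$ up to time $t$.

### 2.1 Assumptions

Fix $\mu,\ell_0,\rho,\eta>0$ and an integer $b\ge1$, and set

$$\ell=\mu+\ell_0,\qquad\tau=\frac\eta b,\qquad\lambda=(\sqrt\ell-\sqrt\mu)^2,\qquad p_*=1+\frac2{\tau\lambda}.$$

**Assumption 1.**

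- **(H1) Data-fit loss.** Each $l_0(\cdot,z)$ is convex and $C^1$. Its gradient is $\ell_0$-Lipschitz and has norm at most $\rho$.
- **(H2) Normalization.** $l_0(0,z)=0$ for all $z$, and $\|w_0\|\le\rho/\mu$.
- **(H3) Learning rate.** $\eta<2b/\lambda$, that is, $p_*>2$.

Assumption 1 is in force throughout. The positive constants $c,C$ may change from line to line. They depend only on $\mu,\ell_0,\rho,\eta,b$ and on the exponents $p,q,k$ of the statement at hand.

**Remark 1** (On the assumptions). By [14, Proposition 1(i)], conditions (H1) and (H2) imply the assumptions of that paper with $L_\Sigma=\ell_0/\sqrt b$. Its time-uniform regime is then $\eta<2\mu b/\ell_0^2$. Since $\lambda\le\ell_0^2/(4\mu)$, this regime has $p_*>5$ and lies inside (H3). The law of $G_T$ is the same for every factor of the gradient covariance [14, Remark 3], so no other factor or coupling can avoid our lower bounds.

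**Definition 1** (Worst-case tail). A *problem* is a choice of $d,\mathscr D,l_0,w_0$ satisfying (H1) and (H2). We write $\Pi_n(\varepsilon)$ for the supremum of $\mathbb P(|G_T|\ge\varepsilon)$ over all problems and all deterministic $T\ge0$.

The constant $\lambda$ enters both bounds through the identity

$$\lambda x-(x-\mu)(\ell-x)=(x-\sqrt{\mu\ell})^2.\tag{2}$$

### 2.2 Two auxiliary results

**Proposition 1** (Stability of moments). *Let $2\le p<p_*$. Let $w_t,w_t'$ solve (1), with the same $B$ and $w_0$, on two fixed samples that differ in at most $J$ positions. Then*

$$\sup_t\|w_t-w_t'\|_{L^p}\le C\sqrt{J/n}.$$

*Moreover, $\sup_t\|w_t\|_{L^q}\le C$ for every finite $q\ge2$.*

*Proof.* Put $\Delta=w-w'$, $\xi_j=g_j(w)-g_j(w')$ and $h_j=g_j(w')-g_j'(w')$, where $g_j'$ refers to the second sample. Write $M[\xi]=n^{-1/2}[\xi_1-\bar\xi,\dots,\xi_n-\bar\xi]$. Then

$$d\Delta=-(\mu\Delta+\bar\xi+\bar h)\,dt+\sqrt\tau\,\big(M[\xi]+M[h]\big)\,dB.$$

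At most $J$ of the $h_j$ are nonzero, so $\|\bar h\|$ and $\|M[h]\|_F$ are at most $\varsigma:=2\rho\sqrt{J/n}$.

Let $Q=\langle\Delta,\mu\Delta+\bar\xi\rangle=x\|\Delta\|^2$, where $x\ge\mu$ by convexity. Co-coercivity gives $\|\xi_j\|^2\le\ell_0\langle\xi_j,\Delta\rangle$, and Cauchy–Schwarz gives $\|\bar\xi\|\ge(x-\mu)\|\Delta\|$. By (2),

$$\|M[\xi]\|_F^2=\frac1n\sum_j\|\xi_j\|^2-\|\bar\xi\|^2\le(x-\mu)(\ell-x)\|\Delta\|^2\le\lambda Q.$$

For every $\iota>0$, the Itô drift of $\|\Delta\|^p$ is therefore at most

$$p\|\Delta\|^{p-2}\Big(-Q+\varsigma\|\Delta\|+\tfrac12\tau(p-1)\big[(1+\iota)\lambda Q+(1+\iota^{-1})\varsigma^2\big]\Big).$$

We have $\frac12\tau\lambda(p-1)=\frac{p-1}{p_*-1}<1$. For small $\iota$, Young's inequality thus bounds the drift by $-c\|\Delta\|^p+C\varsigma^p$. The coefficients are Lipschitz, so the stochastic integral is a martingale, and Gronwall's lemma gives the first claim.

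Likewise, the drift of $\|w\|^q$ is at most

$$q\|w\|^{q-2}\big(-\mu\|w\|^2+\rho\|w\|+\tfrac12(q-1)\tau\rho^2\big)\le-c\|w\|^q+C,$$

which gives the second claim. □

The next result stores $N$ angles in one vector of length about one, in such a way that they can be read after a perturbation of constant size. Derivatives are measured in Euclidean operator norms, and $\sin$ acts coordinatewise. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

**Proposition 2** (Encoder and decoder). *For each integer $k\ge2$ there are $C$ and $\delta_0\in(0,\frac18)$, depending only on $k$, with the following property. For every $N\ge2$ there are $d_1\le CN\log N$ and smooth maps $\Phi:\mathbb R^N\to\mathbb R^{d_1}$ and $F:\mathbb R^{d_1}\to\mathbb R^N$ such that:*

*(a) $\frac34\le\|\Phi\|\le\frac54$, and $\|D^j\Phi\|\le C$ for $1\le j\le k$;*

*(b) each coordinate $F_i$ vanishes on $\{\|v\|\le\frac12\}$, and $\|D^jF_i\|\le C$ for $0\le j\le k$;*

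*(c) if $\|v-\Phi(\theta)\|\le\delta_0$, then $\|F(v)-\sin\theta\|\le1$.*

*Proof.* *An embedding in large dimension.* Let $\omega$ be uniform on $\{-1,0,1\}^N$. Regard $\Psi(\theta)=e^{\mathrm i\langle\omega,\theta\rangle}$ as a unit vector in the real Euclidean space of complex functions of $\omega$, with the $L^2$ norm. It is defined on $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$, whose Euclidean distance we denote by $|\theta-\theta'|$.

We have $D^j\Psi(\theta)[\xi,\dots,\xi]=(\mathrm i\langle\omega,\xi\rangle)^j\Psi(\theta)$. Hence $\|D\Psi(\theta)\xi\|^2=\frac23\|\xi\|^2$. Since $\langle\omega,\xi\rangle$ is sub-Gaussian, each $\|D^j\Psi\|$ is bounded independently of $N$. Furthermore,

$$\langle\Psi(\theta),\Psi(\theta')\rangle=\prod_i\frac{1+2\cos(\theta_i-\theta_i')}3\le e^{-c|\theta-\theta'|^2},$$

so $\|\Psi(\theta)-\Psi(\theta')\|\ge c_0\min(1,|\theta-\theta'|)$ for an absolute constant $c_0>0$.

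*Reducing the dimension.* Let $\mathcal T$ consist of all differences $\Psi(\theta)-\Psi(\theta')$ and all vectors $D^j\Psi(\theta)[\xi,\dots,\xi]$ with $\|\xi\|=1$ and $0\le j\le k+1$. This set contains $0$ and has diameter at most $C$. It is a union of $k+3$ images, under $C$-Lipschitz maps, of subsets of a ball of radius $C\sqrt N$ in $\mathbb R^{2N}$. Its covering number at scale $t$ is thus at most $(k+3)(C\sqrt N/t)^{2N}$ for $t$ up to its diameter. For a standard Gaussian vector $\mathsf g$, Dudley's inequality gives

$$\mathbb E\sup_{x\in\mathcal T}|\langle\mathsf g,x\rangle|\le C\sqrt{N\log N}.$$

The matrix deviation inequality [18, Theorem 9.1.1] states that a standard Gaussian matrix $A$ with $d_1$ rows satisfies

$$\mathbb E\sup_{x\in\mathcal T}\big|\|Ax\|-\sqrt{d_1}\|x\|\big|\le C\,\mathbb E\sup_{x\in\mathcal T}|\langle\mathsf g,x\rangle|.$$

So for any fixed $\varepsilon_0\le\frac14$ there is a linear map $L$ into $\mathbb R^{d_1}$, with $d_1\le C\varepsilon_0^{-2}N\log N$, that changes norms on $\mathcal T$ by at most $\varepsilon_0$.

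Set $\Phi=L\Psi$. Then $\frac34\le\|\Phi\|\le\frac54$ and $\|D\Phi\,\xi\|\ge\frac12\|\xi\|$. By polarization, $\|D^j\Phi\|\le C_1$ for $j\le k+1$, where $C_1\ge1$ does not depend on $\varepsilon_0$. This proves (a).

If $|\theta-\theta'|\le1/(2C_1)$, Taylor's formula gives $\|\Phi(\theta)-\Phi(\theta')\|\ge\frac14|\theta-\theta'|$. Otherwise this distance is at least $c_0/(2C_1)-\varepsilon_0$. Taking $\varepsilon_0=\min\{\frac14,c_0/(4C_1)\}$, we obtain a constant $c_1>0$ with

$$\|\Phi(\theta)-\Phi(\theta')\|\ge c_1\min(1,|\theta-\theta'|).\tag{3}$$

*The decoder.* Let $U$ be the open $3\delta_0$-neighbourhood of $\Phi(\mathbb T^N)$, where $6\delta_0<c_1$. For $v\in U$, let $\theta_0$ minimize $\frac12\|\Phi(\theta)-v\|^2$. By (3), all minimizers lie within $6\delta_0/c_1$ of $\theta_0$. On that ball, the Hessian in $\theta$ is at least

$$\Big(\tfrac14-C_1\big(3\delta_0+6C_1\delta_0/c_1\big)\Big)I\succeq\tfrac18I$$

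if $\delta_0$ is small. The minimizer $\vartheta(v)$ is therefore unique, and it is continuous in $v$ by compactness.

It solves $D\Phi(\theta)^\top(\Phi(\theta)-v)=0$. The left side has derivatives up to order $k$ bounded by $C$, and its $\theta$-derivative at $\vartheta(v)$ has an inverse of norm at most $8$. Implicit differentiation shows that $\vartheta$ is smooth, with $\|D^j\vartheta\|\le C$ for $1\le j\le k$. Define

$$F(v)=\zeta\big(\|v-\Phi(\vartheta(v))\|/\delta_0\big)\,\sin\vartheta(v)$$

on $U$, and $F=0$ elsewhere. Property (b) follows from the chain rule and $2\delta_0<\frac14$. In the situation of (c), the cutoff equals $1$ and $\|\Phi(\vartheta(v))-\Phi(\theta)\|\le2\delta_0$. Then (3) gives $|\vartheta(v)-\theta|\le1$, which proves (c). □

### 2.3 The main result

**Theorem 1** (Tail exponent of the gap). *Let Assumption 1 hold.*

*(i) Let $2\le p<p_*$. For every problem and every $T\ge0$, we have $\|G_T\|_{L^p}\le Cn^{-1/2}\log n$. Consequently*

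$$\Pi_n(\varepsilon)\le\Big(\frac{C\log n}{\varepsilon\sqrt n}\Big)^p.$$

*(ii) Let $q>p_*$. There are $c,C>0$ such that, whenever $Cn^{-1/2}\le\varepsilon\le c$, some problem of dimension $d\le Cn\log n$ and some deterministic $T\le C\log n$ satisfy*

$$\mathbb P(G_T\ge\varepsilon)\ge c\,(\varepsilon\sqrt n)^{-q}.$$

*Proof of (i).* Take an independent copy $(z_j')$ of the sample. For $A\subseteq[n]$, let $w^A$ be the solution at time $T$, with the same $B$, after replacing $z_j$ by $z_j'$ for all $j\in A$. Put

$$\Gamma(A,w)=\sum_{j\in A}\big(\mathbb E_zl_0(w,z)-l_0(w,z_j)\big).$$

Split $[n]$ repeatedly into two parts whose sizes differ by at most one, until singletons remain. This gives a tree of depth $\lceil\log_2n\rceil$. Write $A^+$ for the parent of a node $A$. Telescoping along each branch gives

$$nG_T=\sum_j\big[\Gamma(\{j\},w^\emptyset)-\Gamma(\{j\},w^{\{j\}})\big]+\sum_{\text{nodes }A\ne[n]}\big[\Gamma(A,w^A)-\Gamma(A,w^{A^+})\big]+\Gamma([n],w^{[n]}).$$

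By Proposition 1, each term of the first sum has $L^p$ norm at most $C/\sqrt n$.

The pair $(w^A,w^{A^+})$ is independent of $(z_j)_{j\in A}$. Given this pair, the term indexed by $A$ is a sum of $|A|$ independent centered variables bounded by $2\rho\|w^A-w^{A^+}\|$. By Hoeffding's inequality and Proposition 1, its $L^p$ norm is at most

$$C\sqrt{|A|}\,\sqrt{|A^+\setminus A|/n}\le C|A|/\sqrt n.$$

Each level of the tree therefore contributes at most $C\sqrt n$.

The last term is at most $C\sqrt n$ in $L^p$ by the same argument, using $|l_0(w,z)|\le\rho\|w\|$. Summing these estimates gives the moment bound, and Markov's inequality gives the tail bound. □

*Proof of (ii).* The parameter has three blocks, $w=(y,u,v)$. The scalar $y$ decays and acts as a clock. The noise first writes the sample into $u$, and a kink in the drift then biases $u$. Next, $u$ is encoded in the direction of a short vector $v$. Finally, multiplicative noise stretches $v$ until the loss can read it.

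*Step 0: the problem.* Let $a\in\{0,\ell_0\}$ be random with $\mu+\mathbb Ea=\sqrt{\mu\ell}$. By (2), $\operatorname{Var}a=\lambda(\mu+\mathbb Ea)$. Since $q>p_*$,

$$2\nu:=q\big[\tfrac12\tau(q-1)\operatorname{Var}a-\mu-\mathbb Ea\big]>0.$$

Move the two atoms slightly into the open interval $(0,\ell_0)$ so that this quantity stays positive, and define $\nu$ by the new law. Let $N=2n$. A data point is $z=(i,a)$, with $i$ uniform on $[N]$ and independent of $a$.

The construction uses an integer $k\ge2$, numbers $0<s\le\frac12$ and $r=s^{k-1}$, and a smooth map $\Theta:\mathbb R^N\to\mathbb R^N$ with $\|D^j\Theta\|\le Cs^{-j}$ for $1\le j\le k$. In this proof,

$$k=2,\qquad r=s,\qquad\Theta(x)=x/s.\tag{4}$$

We keep the general notation for Theorem 2. Take $\Phi,F,\delta_0$ from Proposition 2, and fix the following functions.

- Smooth gates $\psi_1,\psi_2,\psi_3:\mathbb R\to[0,1]$. The first vanishes on $(-\infty,0.8]$ and equals $1$ on $[0.9,\infty)$. The other two are not identically zero and are supported in $[0.4,0.6]$ and $[0.1,0.3]$, respectively.
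- The truncation $\chi(x)=\zeta(\|x\|)x$.
- $H(x)=h(\|x\|)$, where $h(0)=h'(0)=0$ and $h''(t)=\zeta(t/10)$. Thus $H(x)=\frac12\|x\|^2$ for $\|x\|\le10$, and everywhere $0\preceq\nabla^2H\preceq I$ and $\|\nabla H\|\le20$.

For $w=(y,u,v)\in\mathbb R\times\mathbb R^N\times\mathbb R^{d_1}$, write $u^-=\max(-u,0)$ coordinatewise. Start from $w_0=(1,0,0)$, and define

$$l_0(w,(i,a))=\tfrac12\ell_0H(y,u)+aH(v)+\gamma\,\zeta(\|w\|/5)\,P_i(w),$$

$$P_i(w)=\psi_1(y)u_i+\tfrac12\psi_2(y)\|u^-\|^2-rs\,\psi_3(y)\big\langle\chi(v/s),\Phi(\Theta(u/y))\big\rangle-F_i(v).$$

The third term of $P_i$ is zero outside the support of $\psi_3$. The constant $\gamma>0$ will be subject to finitely many smallness conditions that do not involve $n$ or $s$. Until the end of the proof, $c$ and $C$ do not depend on $\gamma$, while $c_\gamma$ and $C_\gamma$ may. We assume $n\ge C_\gamma$.

On $\{\|w\|\le10\}$, the $j$-th derivative of the third term of $P_i$ is at most $Crs^{1-j}\le C$ for $j\le k$. Hence $\zeta(\|w\|/5)P_i$ has a gradient that is bounded by $C$ and $C$-Lipschitz. On its support, the first two terms of $l_0$ have Hessian eigenvalues $\ell_0/2$ and $a$, which lie strictly inside $(0,\ell_0)$. For small $\gamma$, the function $l_0$ is therefore convex with $\ell_0$-Lipschitz gradient. It vanishes at $0$ and is $\rho_0$-Lipschitz for a constant $\rho_0\ge\mu$.

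To obtain the prescribed $\rho$, put $A_0=\rho/\rho_0$, and replace $l_0$ by $A_0^2l_0(\cdot/A_0,z)$ and $w_0$ by $A_0w_0$. This gives (H1) and (H2), multiplies the solution by $A_0$, and multiplies the gap by $A_0^2$. It thus suffices to analyse the unscaled problem.

Write $z_j=(i_j,a_j)$ and set

$$n_i=\#\{j:i_j=i\},\quad\alpha_i=\frac{n_i}n-\frac1N,\quad\bar a=\frac1n\sum_ja_j,\quad\bar\mu=\mu+\bar a,\quad\sigma^2=\frac\tau n\sum_j(a_j-\bar a)^2.$$

Call $S$ *good* if

$$\sum_in_i^2\le8n,\qquad|\bar a-\mathbb Ea|\le\frac{2\ell_0}{\sqrt n},\qquad\nu_S:=q\big[\tfrac12(q-1)\sigma^2-\bar\mu\big]\ge\nu.$$

Since $\mathbb E\sum_in_i^2\le\frac32n$, the inequalities of Markov and Chebyshev show that $S$ is good with probability at least $\frac12$. For good $S$,

$$\|\alpha\|^2\le\frac8n,\qquad\max_in_i\le\sqrt{8n},\qquad c\le\sigma\le C,\qquad\alpha_i\ge\frac{n_i}{2n}\ \text{ if }n_i\ge1.$$

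Moreover, at every point with $y\le0.8$ and $\|w\|\le5$,

$$R(w)-\hat R_S(w)=\gamma\langle\alpha,F(v)\rangle+\tfrac12(\mathbb Ea-\bar a)\|v\|^2.\tag{5}$$

Steps 1–3 are conditional on a good $S$. We repeatedly use pathwise uniqueness to identify the solution of (1) with that of a simpler system, up to the exit from a region where their coefficients agree.

*Step 1: writing the sample.* Put $m=\mu+\ell_0/2$. Let $e_i$ be the coordinate vectors of $\mathbb R^N$ and $\bar e=\frac1n\sum_je_{i_j}$, so that $\|\bar e\|^2\le8/n$. While $y>0.6$ and $\|w\|<5$, we have $v=0$ and

$$\begin{aligned}dy&=-\big(my+\gamma\psi_1'(y)\langle\bar e,u\rangle\big)dt+\gamma\sqrt{\tau/n}\;\psi_1'(y)\sum_j\langle e_{i_j}-\bar e,u\rangle\,dB^j,\\du&=-\big(mu+\gamma\psi_1(y)\bar e\big)dt+\gamma\sqrt{\tau/n}\;\psi_1(y)\sum_j(e_{i_j}-\bar e)\,dB^j.\end{aligned}$$

Solve this system without stopping on $[0,t_1]$, where $e^{-mt_1}=0.7$. Compare it with $y_t^0=e^{-mt}$ and

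$$du^0=-mu^0dt+\gamma\sqrt{\tau/n}\;\psi_1(y^0)\sum_je_{i_j}\,dB^j,\qquad u_0^0=0.$$

The forcing terms in the equation for $u$ are bounded, so $\mathbb E\|u_t\|^2\le C$. The process $y-y^0$ has drift forcing at most $Cn^{-1/2}\|u\|$. Its quadratic variation has rate at most $\frac Cn\sum_in_iu_i^2\le Cn^{-1/2}\|u\|^2$. The process $u-u^0$ has drift forcing at most $Cn^{-1/2}$, and diffusion coefficient of Frobenius norm at most $C(|y-y^0|+n^{-1/2})$. Variation of constants and Doob's inequality give

$$\mathbb E\sup_{t\le t_1}\big(|y_t-y_t^0|^2+\|u_t-u_t^0\|^2\big)\le Cn^{-1/2},\qquad\mathbb E\sup_{t\le t_1}\|u_t^0\|^2\le C\gamma^2.$$

The vector $Z=u_{t_1}^0$ has independent centered Gaussian coordinates with variances $\gamma^2\sigma_1^2n_i/n$, where $\sigma_1>0$ is a constant. Therefore $\mathbb E\|Z\|_4^4\le C\gamma^4/n$, and

$$\mathbb E\langle\alpha,Z^-\rangle=\gamma\sigma_1\sum_i\alpha_i\sqrt{\frac{n_i}{2\pi n}}\ge\frac{\gamma\sigma_1}{2\sqrt{2\pi n}}.$$

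Both $\langle\alpha,Z\rangle$ and $\langle\alpha,Z^-\rangle$ have variance at most $C\|\alpha\|^2\max_in_i/n\le Cn^{-3/2}$.

For small $\gamma$ and $n\ge C_\gamma$, the following inequalities thus hold together, on an event $\mathcal A_1$ of conditional probability at least $\frac12$:

$$\sup_{t\le t_1}\big(|y_t-y_t^0|+\|u_t-u_t^0\|\big)\le n^{-1/8},\qquad\sup_{t\le t_1}\|u_t\|\le1,\tag{6}$$

$$|\langle\alpha,Z\rangle|\le n^{-5/8},\qquad\langle\alpha,Z^-\rangle\ge c\gamma n^{-1/2},\qquad\|Z\|_4^4\le1/n.\tag{7}$$

On $\mathcal A_1$ the system agrees with (1) up to time $t_1$, and $y_{t_1}\in(0.6,0.8)$.

*Step 2: creating a bias.* We work on $\mathcal A_1$. From $t_1$ until the time $t_2$ at which $y=0.3$, all samples have the same gradient along the path. There is no noise, $v=0$, and

$$\dot y=-my-\tfrac12\gamma\psi_2'(y)\|u^-\|^2,\qquad\dot u=-mu+\gamma\psi_2(y)u^-.$$

Each $u_i$ keeps its sign, and $|u_i|$ does not increase. For small $\gamma$ we have $-m\le\dot y\le-m/10$. Hence $t_2\le C$ and $\int_{t_1}^{t_2}\psi_2(y_t)\,dt\ge c$. Solving for each coordinate,

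$$u_{t_2}/y_{t_2}=A_1\big(u_{t_1}+A_2u_{t_1}^-\big),\qquad c\le A_1\le C,\qquad A_2=1-e^{-\gamma\int_{t_1}^{t_2}\psi_2(y_t)dt}\in[c\gamma,1].$$

Set $\theta_*=\Theta(u_{t_2}/y_{t_2})$, $\tilde\theta=A_1(Z+A_2Z^-)/s$ and $\varepsilon_1=1/(s\sqrt n)$. By (4) and (6), $\|\theta_*-\tilde\theta\|\le Cn^{-1/8}/s$. By (7) and $|\sin x-x|\le x^2$,

$$\|\sin\tilde\theta-\tilde\theta\|\le\|\tilde\theta\|_4^2\le\frac C{s^2\sqrt n}.$$

Using (7) to estimate $\langle\alpha,\tilde\theta\rangle$, and $\|\alpha\|\le\sqrt{8/n}$ for the two errors, we obtain

$$\langle\alpha,\sin\theta_*\rangle\ge\varepsilon_1\big(c\gamma^2-Cn^{-1/8}-C\varepsilon_1\big)\ge c_\gamma\varepsilon_1,\tag{8}$$

provided $\varepsilon_1$ is below a small constant depending on $\gamma$.

*Step 3: encoding.* Define the standard Brownian motion $W=\sigma^{-1}\sqrt{\tau/n}\sum_j(a_j-\bar a)B^j$. After $t_2$, and as long as $\|v\|<s$ and $\|u\|<2$, the pair $(y,u)$ receives no noise. With $\theta_t=\Theta(u_t/y_t)$,

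$$\dot y=-my+O(\gamma r),\qquad\dot u=-mu+O(\gamma r),\qquad dv=\big(-\bar\mu v+\gamma r\psi_3(y)\Phi(\theta_t)\big)dt+\sigma v\,dW.$$

Each $O(\gamma r)$ term has norm at most $C\gamma r\|v\|/s\le C\gamma r$ and vanishes when $y\le0.1$.

For small $\gamma$, we have $-m\le\dot y\le-m/20$ until $y$ reaches $0.1$, which takes time at most $4/m$. Fix a deterministic constant $t_3$ with $t_3\ge t_2+4/m$ on $\mathcal A_1$. The terms containing $m$ cancel in the derivative of $u/y$, which is therefore $O(\gamma r)$. Up to $t_3$ or the exit from the region, we get

$$\|\theta_t-\theta_*\|\le C\gamma r/s\le C\gamma,\qquad\|u_t\|\le1+C\gamma<2.$$

Let $\mathcal E_t=\exp\big(\sigma(W_t-W_{t_2})-(\bar\mu+\frac12\sigma^2)(t-t_2)\big)$. Given $\mathscr F_{t_2}$, with probability at least $\frac12$ we have $C^{-1}\le\mathcal E_t\le C$ on $[t_2,t_3]$. On this event, the formula

$$v_t=\gamma r\int_{t_2}^t\frac{\mathcal E_t}{\mathcal E_{t'}}\,\psi_3(y_{t'})\,\Phi(\theta_{t'})\,dt'$$

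gives $\|v_t\|\le C\gamma r<s$, so there is no exit before $t_3$. In particular $\int_{t_2}^{t_3}\psi_3(y_t)\,dt\ge c$.

The formula also shows that $v_{t_3}=X_{t_3}\phi$, where $X_{t_3}>0$ and $\phi$ is an average of the vectors $\Phi(\theta_{t'})$. For small $\gamma$,

$$c\gamma r\le X_{t_3}<\tfrac14,\qquad\|\phi-\Phi(\theta_*)\|\le C\gamma\le\tfrac14\delta_0,\qquad\|\phi\|\le\tfrac32.\tag{9}$$

Let $\mathcal A\in\mathscr F_{t_3}$ be the intersection of all events imposed so far, including that $S$ is good. Then $\mathbb P(\mathcal A)\ge\frac18$.

*Step 4: stretching.* We work on $\mathcal A$. After $t_3$, and as long as $\|v\|\le4$, we have $\|w\|<5$, the pair $(y,u)$ decays exponentially, and all three gates vanish. With $\bar f=\frac1n\sum_j\nabla F_{i_j}$,

$$dv=\big(-\bar\mu v+\gamma\bar f(v)\big)dt+\sigma v\,dW-\gamma\sqrt{\tau/n}\sum_j\big(\nabla F_{i_j}(v)-\bar f(v)\big)dB^j.\tag{10}$$

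Let $X_t=X_{t_3}\mathcal E_t/\mathcal E_{t_3}$, and let $t_4\in[t_3,\infty]$ be its hitting time of $\frac14$. Since $F$ vanishes on $\{\|v\|\le\frac12\}$, we have $v_t=X_t\phi$ up to $t_4$.

The process $e^{-\nu_S(t-t_3)}X_t^q$, stopped at $t_4$, is a bounded martingale. It tends to zero on $\{t_4=\infty\}$. Hence

$$X_{t_3}^q=4^{-q}\,\mathbb E\big[e^{-\nu_S(t_4-t_3)}\,\big|\,\mathscr F_{t_3}\big].$$

Using $\nu_S\ge\nu$, (9) and $\mathbb P(\mathcal A)\ge\frac18$, we find

$$\sum_{j\ge0}e^{-\nu j}\,\mathbb P(\mathcal A,\ j\le t_4<j+1)\ge c_\gamma r^q.$$

For a suitable $C_\gamma$, the indices $j>C_\gamma\log(1/r)$ contribute at most half of the right side. Since $\sum_je^{-\nu j}\le C$, some deterministic $j\le C_\gamma\log(1/r)$ satisfies

$$\mathbb P(\mathcal A,\ j\le t_4<j+1)\ge c_\gamma r^q.\tag{11}$$

We set $T=j+2$.

*Step 5: reading.* Condition on $\mathscr F_{t_4}$ within the event in (11). Then $1\le T-t_4\le2$, and $\log X$ is a Brownian motion with bounded drift and with variance parameter in $[c,C]$. So with probability at least a constant $p_0>0$, independent of $\gamma$,

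$$\sup_{t_4\le t\le T}X_t\le2,\qquad|X_T-1|\le\tfrac16\delta_0.$$

Let $\tilde v$ solve (10) from $v_{t_4}$ without stopping. The difference $\tilde v-X\phi$ starts at zero and solves a linear equation. By Proposition 2(b), its drift forcing and the Frobenius norm of its diffusion forcing are at most $C\gamma$. The inequalities of Doob and Gronwall give

$$\mathbb E\Big[\sup_{t_4\le t\le T}\|\tilde v_t-X_t\phi\|^2\,\Big|\,\mathscr F_{t_4}\Big]\le C\gamma^2.$$

For small $\gamma$, this distance exceeds $\delta_0/2$ with probability at most $p_0/2$.

With conditional probability at least $p_0/2$, we therefore have $\|\tilde v\|<4$ throughout, hence $v=\tilde v$, and

$$\|v_T-\Phi(\theta_*)\|\le\tfrac12\delta_0+\tfrac32\cdot\tfrac16\delta_0+\tfrac14\delta_0=\delta_0.$$

Proposition 2(c) now gives $\|F(v_T)-\sin\theta_*\|\le1$. By (5) and (11), on a subset of $\mathcal A$ of probability at least $c_\gamma r^q$,

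$$G_T\ge\gamma\langle\alpha,\sin\theta_*\rangle-Cn^{-1/2}.\tag{12}$$

Now fix $\gamma$. By (8), the right side of (12) is at least $c_2\varepsilon_1-Cn^{-1/2}$ for a constant $c_2>0$. Given $\varepsilon$, choose $s$ so that $\varepsilon_1=2\varepsilon/c_2$. Suppose that $\varepsilon\sqrt n$ exceeds a large constant and that $\varepsilon$ is below a small one. Then $s\le\frac12$, $n\ge C_\gamma$, estimate (8) applies, and (12) gives $G_T\ge\varepsilon$. Since $r=c_2/(2\varepsilon\sqrt n)$, the stated bounds on the probability and on $T$ follow. Finally, $d=1+N+d_1\le Cn\log n$. □

This example has a discontinuous Hessian. The polynomial tail does not depend on that feature.

**Theorem 2** (Smoother losses). *Let Assumption 1 hold, let $q>p_*$, and let $k\ge2$ be an integer. For every $n\ge C$ there is a problem of dimension $d\le Cn\log n$, with $l_0(\cdot,z)\in C^\infty$ and $\|D^jl_0\|\le C$ for $1\le j\le k$, such that for some $T\le C\log n$,*

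$$\mathbb P(G_T\ge c)\ge c\,n^{-(k-1)q/2}.$$

*Proof.* Use the construction above with $\psi_2\equiv0$, and replace (4) by

$$s=n^{-1/2},\qquad r=s^{k-1},\qquad\Theta(x)_i=\sin^2(x_i/s).$$

The Euclidean norm of a coordinatewise product is at most the product of the norms, so $\|D^j\Theta\|\le Cs^{-j}$. The loss is now smooth, and the estimates of Step 0 bound its derivatives up to order $k$. Steps 3–5 use only (6), the bound $t_2\le C$, and the state $y_{t_2}=0.3$, $\|u_{t_2}\|\le1$, $v_{t_2}=0$. These remain valid, so we only have to replace (7) and (8).

Let $Y=\langle\alpha,\sin\Theta(Z/0.7)\rangle$. Indices with $n_i=0$ contribute nothing. For the others, $Z_i/s$ is a centered Gaussian variable of variance at least $\gamma^2\sigma_1^2$. If $\xi$ is centered Gaussian with variance $V$, then

$$\mathbb E\sin(\sin^2\xi)\ge\tfrac12\,\mathbb E\sin^2\xi=\tfrac14(1-e^{-2V}).$$

Since $\sum_{n_i\ge1}\alpha_i\ge\frac12$, it follows that $\mathbb EY\ge c_\gamma$. By independence, $\operatorname{Var}Y\le\|\alpha\|^2\le8/n$. We may therefore replace (7) in the definition of $\mathcal A_1$ by $Y\ge\frac12\mathbb EY$.

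In Step 2 the ratio $u/y$ is now constant. By (6), $\|\theta_*-\Theta(Z/0.7)\|\le Cn^{3/8}$, and hence

$$\langle\alpha,\sin\theta_*\rangle\ge Y-Cn^{-1/8}\ge c_\gamma.$$

Estimate (12) now gives a constant gap with probability at least $c_\gamma r^q$. □

**Remark 2** (The dimension is nearly optimal). By chaining and bounded differences, with probability at least $1-\delta$,

$$\sup_{\|w\|\le K}|R(w)-\hat R_S(w)|\le C\rho K\sqrt{\frac{d+\log(1/\delta)}n}.$$

Suppose $d\le n^{1-\beta}$ for a fixed $\beta\in(0,1)$. Take $K=n^{\beta/4}$ and $\log(1/\delta)=n^{1-\beta}$, and use that all moments of $w_T$ are bounded. The probability of a constant gap then decays faster than every power of $n$. So a constant gap with polynomial probability requires $d\ge n^{1-o(1)}$.

## 3 Consequences for generalization and sample complexity

**Corollary 1** (Exact exponents). *For every $\beta\in(0,\frac12)$ and every $p\ge2$, as $n\to\infty$,*

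$$\Pi_n(n^{-\beta})=n^{-(\frac12-\beta)p_*+o(1)},\qquad\sup\|G_T\|_{L^p}=n^{-\frac12\min(1,\,p_*/p)+o(1)},$$

*where the supremum is over problems and horizons.*

*Proof.* For the first formula, let the two exponents in Theorem 1 tend to $p_*$.

For the lower bound in the second, apply Theorem 1(ii) with $\varepsilon=Cn^{-1/2}$ if $p\le p_*$, and with $\varepsilon=c$ and $q\downarrow p_*$ otherwise.

The upper bound for $p<p_*$ is Theorem 1(i). For $p\ge p_*$, take $2\le p'<p_*$ and $P>p$, and write $p=(1-t)p'+tP$. Since $|G_T|\le2\rho\|w_T\|$, Hölder's inequality and Proposition 1 give $\mathbb E|G_T|^p\le C(\mathbb E|G_T|^{p'})^{1-t}$. Now take $p'$ close to $p_*$ and $P$ large, so that $t$ is close to $0$. □

Thus the rate $n^{-1/2}$ of [14] extends, up to a factor $n^{o(1)}$, to the moments of order at most $p_*$ and to no others.

**Corollary 2** (Sample complexity with confidence). *Let $n(\varepsilon,\delta)$ be the least $n_0$ such that $\Pi_n(\varepsilon)\le\delta$ for all $n\ge n_0$. For $2\le p<p_*<q$ and all sufficiently small $\varepsilon,\delta$,*

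$$\frac c{\varepsilon^2\,\delta^{2/q}}\le n(\varepsilon,\delta)\le\frac C{\varepsilon^2\,\delta^{2/p}}\,\log^2\frac1{\varepsilon\delta}.$$

*Proof.* The upper bound follows by solving Theorem 1(i) for $n$. For the lower bound, take $n=\lfloor c'\varepsilon^{-2}\delta^{-2/q}\rfloor$ with $c'$ small. For small $\delta$, Theorem 1(ii) applies and gives $\Pi_n(\varepsilon)\ge c\,(c')^{-q/2}\delta>\delta$. □

In particular, the dimension-free sample bound of [14, Corollary 5] has no high-probability version with polylogarithmic dependence on $1/\delta$, at any fixed learning rate in the regime of Remark 1.

## 4 Discussion and limitations

**Comparison with discrete SGD.** The discrete algorithm has no such tail. We include the short compression argument, whose idea appears in Park, Şimşekli and Erdogdu [16].

**Proposition 3.** *Let $\eta\le1/\ell$ and $J=\lceil\log n/(\eta\mu)\rceil$. On any problem, run SGD from $w_0$ for a fixed number $K$ of steps, with batches of size $b$ drawn with replacement. With probability at least $1-\delta$,*

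$$|R(w_K)-\hat R_S(w_K)|\le\frac{\rho^2}\mu\Big(\frac{2bJ+4}n+\sqrt{\frac{2\log(2/\delta)}n}\Big).$$

*Proof.* Every update is a $(1-\eta\mu)$-contraction and preserves the ball of radius $\rho/\mu$, on which $|l_0|\le\rho^2/\mu$. Let $\tilde w$ be obtained by applying only the last $\min(J,K)$ updates to $w_0$. Then $\|w_K-\tilde w\|\le2\rho/(\mu n)$, so the two gaps differ by at most $4\rho^2/(\mu n)$.

Given the sampled indices, $\tilde w$ depends on at most $bJ$ data points. They contribute at most $2bJ\rho^2/(\mu n)$ to its gap. The other points are independent of $\tilde w$, and Hoeffding's inequality bounds their contribution. □

The reason for the difference is that a step of SGD uses a convex combination of the sample gradients, and every such step contracts. In the diffusion the sample weights are Gaussian and can be negative. They can then stretch a direction for a time of order $\log n$, at a cost in probability that is only polynomial.

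Table 1: Worst-case behaviour on the class of Definition 1, with all parameters other than $n$ fixed.

| Source | Dynamics | Quantity | Size |
|---|---|---|---|
| [14] | SDE, $\eta<2\mu b/\ell_0^2$ | $\lvert\mathbb EG_T\rvert$ | $O(n^{-1/2})$ |
| Corollary 1 | SDE, $\eta<2b/\lambda$ | $L^p$ norm of the gap | $n^{-\frac12\min(1,p_*/p)+o(1)}$ |
| Corollary 1 | SDE, $\eta<2b/\lambda$ | probability of a gap $\ge n^{-\beta}$ | $n^{-(\frac12-\beta)p_*+o(1)}$ |
| Proposition 3 | SGD, $\eta\le1/\ell$ | probability of a gap $\ge n^{-\beta}$ | at most $2e^{-cn^{1-2\beta}}$ for large $n$ |

The results have the following limits.

- They are worst-case statements. The problem and the horizon in Theorem 1(ii) depend on $n$ and $\varepsilon$. We claim no lower bound for specific models such as logistic regression.
- The constants depend on $\eta$ and on the distance of $p$ and $q$ from $p_*$. Nothing here contradicts weak approximation as $\eta\to0$ on a fixed problem.
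- We do not know whether the factor $\log n$ in Theorem 1(i) is needed. The logarithm-free generalization bound of [15] assumes deterministic uniform stability, which Proposition 1 does not provide.
- For $k\ge3$, we do not know whether the exponent in Theorem 2 is optimal.

## Conclusions

For regularized convex Lipschitz smooth losses with $p_*>2$, the worst-case generalization gap of the diffusion model has tail exponent exactly $p_*=1+2b/\big(\eta(\sqrt\ell-\sqrt\mu)^2\big)$. A smaller learning rate raises this exponent but leaves it finite. Dimension-free bounds in expectation for the model therefore cannot be upgraded to the high-probability bounds that SGD itself satisfies when $\eta\le1/\ell$.
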